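# How often does the best route change? Maximum capacity path expansion on series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the maximum capacity path expansion problem, a budget is spent on raising arc capacities so that the best origin–destination path becomes as wide as possible. We study the entire trade-off curve between capacity and budget on two-terminal series-parallel networks with fixed or linear costs. Suppose that there are at most $m$ arcs, and at most $k\le 2m$ distinct capacities and upper bounds. We prove that, for large $k$, the largest possible number of breakpoints of the curve is
$$m\,\exp\sqrt{2\ln(3/2)\,\ln k}$$
up to a factor $O(\sqrt{\log k})$ in either direction. The same estimate holds for the worst-case number of routes needed to serve every budget optimally. With no restriction on $k$, the answer is therefore $m^{1+o(1)}$, yet it exceeds $m$ times every fixed power of $\log m$. The lower bound uses only linear costs. We also compute the whole curve in $m^{1+o(1)}$ arithmetic operations on these networks.

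**Keywords:** capacity expansion; maximum capacity path; parametric shortest path; series-parallel network; lower envelope

**Mathematics Subject Classification:** 05C85, 90C27, 90C31

## 1. Introduction

The capacity of a path is that of its narrowest arc. In the maximum capacity path expansion problem (MCPEP), arcs can be widened at a price, and one looks for the widest path between two given nodes that a given budget can buy. A planner who has not yet fixed the budget needs the whole function $b(z)$, the least cost of a path of capacity at least $z$, together with the routes that attain it.

Tayyebi and Deaconu [12] base their algorithm for MCPEP on this function. They observe that $b$ is piecewise linear and in general neither convex nor concave, but that it is concave between consecutive values of the capacities and upper bounds. They also relate the advantage of their method to the number of breakpoints of $b$. This suggests two questions. *How many breakpoints can $b$ have in total, and how many different routes become optimal as the budget grows?*

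We answer both for two-terminal series-parallel networks. On such a network with $m$ arcs, each concave stretch of $b$ has at most $m$ pieces. Any superlinear growth is thus caused by the failure of concavity pointed out in [12].

### 1.1. Literature review on expansion and parametric path problems

Zhang, Yang and Lin [16], Burkard, Klinz and Zhang [4], and Zhang and Liu [15] gave algorithms for general bottleneck expansion problems. Like [12], they treat one budget at a time.

The function $b$ is the value of a parametric shortest path problem whose arc lengths are piecewise affine. When the lengths are affine, the value function on $n$ nodes has $n^{\Theta(\log n)}$ pieces in the worst case. The upper bound is due to Gusfield [9] and the lower bound to Carstensen [5]. Gajjar and Radhakrishnan [8] extended the lower bound to planar graphs. For series-parallel networks with affine lengths, the bound of $m$ pieces is folklore; Eppstein [6, Section 2] states it in dual form.

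Piecewise affine arc functions have been studied for time-dependent shortest paths. Foschini, Hershberger and Suri [7] bound the number of breakpoints by multiplying the bound for the affine case by the number of input pieces. Borradaile and Shirley [1] use the same step to obtain polynomial bounds for bounded treewidth. For MCPEP on series-parallel networks, this argument gives $O(mk)$, where $k$ is the number of distinct capacities and upper bounds. It is the best earlier bound that we know, and it is quadratic when $k$ is of order $m$.

The closest lower bound concerns minima without sums. The lower envelope of $m$ segments has $\Theta(m\alpha(m))$ pieces in the worst case, where $\alpha$ is the inverse Ackermann function (Hart and Sharir [10], Wiernik and Sharir [14]).

### 1.2. Our contribution

Throughout the paper,
$$\rho=\frac32,\qquad L(k)=\rho^{\sqrt{2\log_\rho k}}=\exp\sqrt{2\ln(3/2)\,\ln k}.$$
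Let $T(m,k)$ be the largest number of breakpoints of $b$ over two-terminal series-parallel instances with at most $m$ arcs and at most $k$ distinct finite capacities and upper bounds. Costs may be fixed, linear, or both. We prove that, for all sufficiently large $k$ and all $m\ge k/2$,
$$\Omega\!\left(\frac{m\,L(k)}{\sqrt{\log k}}\right)\le T(m,k)\le O\!\left(m\,L(k)\sqrt{\log k}\right),\tag{1.1}$$
with absolute constants. The same bounds hold for the worst-case number of routes needed to cover all budgets. In particular, when the number of distinct values is unrestricted,
$$\ln\frac{T(m,2m)}{m}=\sqrt{2\ln(3/2)\,\ln m}+O(\log\log m).$$

The constant $3/2$ has the same source in both bounds. A chain of nested series and parallel compositions can turn two breakpoints of its components into three, and essentially no more. The function $L$ results from repeating this gain at increasing scales.

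Section 2 defines the problem and translates it into a question about formulas. Section 3 proves the upper bound and gives the algorithm. Section 4 constructs the lower bound, and Section 5 concludes.

## 2. Problem statement

Let $G(V,E)$ be a directed network with origin $s$ and destination $t$. Each arc $e$ has a capacity $c_e\ge0$, an upper bound $u_e\in[c_e,+\infty]$, a fixed cost $\bar w_e\ge0$ and a unit cost $w_e\ge0$. The price of giving $e$ capacity at least $z$ is
$$p_e(z)=\begin{cases}0&z\le c_e,\\ \bar w_e+w_e(z-c_e)&c_e<z\le u_e,\\ +\infty&z>u_e.\end{cases}$$
This includes both cost models of [12]. The *cost function* of the instance is
$$b(z)=\min_{P}\sum_{e\in P}p_e(z),\tag{2.1}$$
where $P$ ranges over the $st$-paths. For a budget $B$, MCPEP asks to maximize $z$ subject to $b(z)\le B$. An instance is *purely linear* if $\bar w_e=0$, $w_e>0$ and $u_e=+\infty$ for all $e$. We write $S$ for the set of finite values among the $c_e$ and $u_e$.

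A *breakpoint* of a function is a point at which it is finite and which has no neighbourhood on which it is affine.

A network is *series-parallel* if it is built from single arcs by two operations. Series composition identifies the destination of one network with the origin of another. Parallel composition identifies the two origins and the two destinations. The first operation adds the cost functions, and the second takes their minimum.

Accordingly, a *formula* is a rooted binary tree whose inner nodes, the *gates*, are labelled $+$ or $\min$, and whose leaves are real-valued functions of $z$. Each leaf has at most two designated points, its *knots*, and is affine on each open interval into which they divide the line. The *size* of a formula is its number of leaves. Its *cells* are the open intervals into which all its knots divide the line.

On a cell, a formula is a minimum of finitely many affine functions, and so it is concave. A breakpoint that lies in a cell is called *free*.

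It is convenient to exclude coincidences. A formula of size $n$ is *generic* if the following holds for every choice $\varphi_1,\dots,\varphi_n$ of one affine piece of each leaf: whenever $x,y\in\{-1,0,1\}^n$ are nonzero and $x\ne\pm y$, the affine functions $\sum x_i\varphi_i$ and $\sum y_i\varphi_i$ have no common zero.

A *leaf minimum* is the minimum of a nonempty family of sums of distinct leaves. The empty sum is allowed.

**Lemma 2.1.** *Consider perturbing a formula by adding an affine function to each leaf.*

1. *There are perturbations with arbitrarily small coefficients that make the formula generic.*
2. *Sufficiently small perturbations do not decrease the number of free breakpoints.*
3. *Let $f$ and $g$ be leaf minima of a generic formula. Let $z$ be a breakpoint of both that is not a knot of any leaf they use. Then the slopes of $f$ and $g$ drop by the same amount at $z$, and $f$ and $g$ use a common leaf.*

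*Proof.* Vectors $x,y$ as in the definition are linearly independent. The determinant of the coefficients of $\sum x_i\varphi_i$ and $\sum y_i\varphi_i$ is therefore a nonzero polynomial in the coefficients of the perturbation. It vanishes if the two functions have a common zero. Avoiding the zeros of finitely many such polynomials proves part 1.

For part 2, surround the free breakpoints by disjoint intervals, each inside a cell. Over each interval, choose three non-collinear points of the graph. They remain non-collinear under small perturbations, so each interval still contains a breakpoint.

For part 3, the function $f$ equals one sum of leaves just to the left of $z$ and a different sum just to the right. Their difference is $\sum x_i\varphi_i$ for a nonzero $x\in\{-1,0,1\}^n$. It vanishes at $z$, and the absolute value of its slope is the drop of $f$. In the same way $g$ gives a vector $y$. Genericity forces $y=\pm x$, which proves both claims. □

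## 3. Upper bound

This section cuts a formula into smaller parts and compares its breakpoints with theirs. The method of cutting is familiar from the depth reduction of arithmetic formulas [2, 3]. The new ingredient is the factor $3/2$ in Lemma 3.3.

Fix a generic formula. A *closed block* is the subtree rooted at some node. An *open block* is obtained from a closed block by replacing one proper subtree with a *hole* $X$. The hole does not count as a node of the block. The size, knots and cells of a block are determined by its own leaves.

A closed block computes a function. An open block computes a map
$$X\mapsto\min\{A+X,\ C\}.$$
Here $A$ is the sum of the subformulas hanging from the $+$ gates on the way from the root to the hole, and $C$ is the value of the block at $X=+\infty$. This follows by induction. Indeed, a single gate with side formula $f$ has $(A,C)=(f,+\infty)$ or $(A,C)=(0,f)$, and substitution obeys
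$$(A_1,C_1)\circ(A_2,C_2)=\bigl(A_1+A_2,\ \min\{C_1,A_1+C_2\}\bigr).\tag{3.1}$$
All these functions are leaf minima or identically $+\infty$.

A *partition* of a block $\Gamma$ is a family of node-disjoint blocks $\Gamma_1,\dots,\Gamma_q$ contained in $\Gamma$ and covering all its leaves. These blocks are its *parts*. Gates of $\Gamma$ that belong to no part are *spare*.

In the next three lemmas, $I$ is an open interval containing no knot of the leaves under consideration. Let $K(f)$ be the set of breakpoints of $f$ in $I$, with $K(+\infty)=\emptyset$. For concave $f$ and $g$ we have $K(f+g)=K(f)\cup K(g)$. Define the *weight* of a block by
$$\omega_I(\Gamma)=\begin{cases}1+|K(f)|&\text{if $\Gamma$ is closed and computes $f$},\\ 1+|K(A)\cup K(C)|&\text{if $\Gamma$ is open and computes $(A,C)$}.\end{cases}$$
A breakpoint shared by $A$ and $C$ is counted only once. The next lemma allows this.

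**Lemma 3.1.** *Leaf minima $f$ and $g$ satisfy $|K(\min\{f,g\})|\le|K(f)\cup K(g)|+1$.*

*Proof.* By Lemma 2.1, $f$ and $g$ have equal drops at their common breakpoints. Let $\psi$ be a concave piecewise affine function with exactly these breakpoints and drops. Then $f-\psi$ and $g-\psi$ are concave on $I$. They are minima of $|K(f)\setminus K(g)|+1$ and $|K(g)\setminus K(f)|+1$ affine functions, respectively. Their minimum therefore has at most $|K(f)\setminus K(g)|+|K(g)\setminus K(f)|+1$ breakpoints. Adding $\psi$ back contributes at most $|K(f)\cap K(g)|$ more. □

**Lemma 3.2.** *Every partition of a closed block $\Gamma$ satisfies $\omega_I(\Gamma)\le\sum_i\omega_I(\Gamma_i)$.*

*Proof.* The quantity $1+|K(\cdot)|$ is subadditive under sums and, by Lemma 3.1, under minima. If $f$ is substituted into an open block $\Phi$ computing $(A,C)$, the same lemma gives
$$1+|K(\min\{A+f,C\})|\le\omega_I(\Phi)+\bigl(1+|K(f)|\bigr).\tag{3.2}$$
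This inequality is immediate if $f$ or $C$ is $+\infty$. Now assemble $\Gamma$ from its parts and spare gates, from the bottom up. □

**Lemma 3.3.** *Every partition of an open block $\Gamma$ satisfies $\omega_I(\Gamma)\le\frac32\sum_i\omega_I(\Gamma_i)$.*

*Proof.* The path from the root of $\Gamma$ to its hole passes through open parts and spare gates. Each such spare gate, together with its side formula, is an open block with the same weight as that side formula. Applying Lemma 3.2 to the side formulas, we can write $\Gamma=\Phi_1\circ\dots\circ\Phi_r$ with
$$\sum_j\omega_I(\Phi_j)\le\sum_i\omega_I(\Gamma_i).$$

Let $\Phi_j$ compute $(A_j,C_j)$, and put
$$a=\sum_j|K(A_j)|,\qquad \gamma_j=|K(C_j)\setminus K(A_j)|,\qquad\gamma=\sum_j\gamma_j.$$
Then $\sum_j\omega_I(\Phi_j)=a+\gamma+r$. Define
$$R_r=+\infty,\qquad R_{j-1}=\min\{C_j,\ A_j+R_j\}.$$
The block $\Gamma$ computes $A=\sum_jA_j$ and $C=R_0$. Setting $\eta=1+|K(C)\setminus K(A)|$, we have $\omega_I(\Gamma)\le a+\eta$. We estimate $\eta$ in two ways.

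First, start from $R_{r-1}=C_r$ and apply (3.2) repeatedly. This gives
$$\eta\le1+|K(R_0)|\le a+\gamma+r.\tag{3.3}$$

For the second estimate, let
$$Z_j=K(R_{j-1})\setminus\bigl(K(A_j)\cup K(R_j)\bigr).$$
A point of $K(C)\setminus K(A)$ belongs to $K(R_0)$, but not to $K(R_r)$ or to any $K(A_j)$. Hence it belongs to some $Z_j$. If $C_j$ or $R_j$ is $+\infty$, then $|Z_j|\le\gamma_j$. This covers $j=r$. We claim that $|Z_j|\le2\gamma_j+2$ in all other cases.

Put $D=A_j+R_j-C_j$ and $U=\{z\in I:D(z)<0\}$. The set $U$ is a finite union of open intervals. On $U$ we have $R_{j-1}=A_j+R_j$, so $Z_j$ does not meet $U$. Near a point outside the closure of $U$ we have $R_{j-1}=C_j$. Thus every point of $Z_j$ is either an endpoint of a component of $U$, or a point of $K(C_j)\setminus K(A_j)$ outside $U$.

We count the endpoints by the usual argument for two polygonal graphs (compare [11]). Take a component of $U$ with both endpoints in $I$. The function $D$ vanishes at the endpoints and is negative between them, so its slope increases at some interior point. This point is a breakpoint of $C_j$. It is not a breakpoint of $A_j$, since otherwise the drops of $A_j$ and $C_j$ would cancel by Lemma 2.1, and $R_j$ is concave. Charge the two endpoints to this point, which lies in $K(C_j)\setminus K(A_j)$ and inside $U$. The remaining components have at most two endpoints in $I$ altogether. This proves the claim.

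Summing over $j$ gives
$$\eta\le1+2\gamma+2(r-1)\le2(\gamma+r).\tag{3.4}$$
Averaging (3.3) and (3.4), we conclude that
$$\omega_I(\Gamma)\le a+\tfrac12(a+\gamma+r)+(\gamma+r)=\tfrac32(a+\gamma+r).\qquad\square$$

We next record the standard way to find partitions with few parts.

**Lemma 3.4.** *A block of size $n\ge2$ has a partition into at most five parts of size at most $n/2$. For every real $x$ with $1\le x\le n$, it has a partition into at most $9n/x$ parts of size at most $x$.*

*Proof.* Let $v$ be a lowest node with more than $n/2$ leaves of the block below it. This node is a gate; make it spare. If the block has a hole that is not below $v$, also make the lowest common ancestor of $v$ and the hole spare. At most five components remain. Each has at most one hole and at most $n/2$ leaves.

For the second claim, keep splitting every part of size greater than $x$. Since sizes at least halve, the split blocks with size in $(2^ix,2^{i+1}x]$ have disjoint leaf sets. There are at most $n/(2^ix)$ of them. Hence there are at most $2n/x$ splits and at most $1+8n/x\le9n/x$ parts. □

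Let $N(\Gamma)=\sum_I(\omega_I(\Gamma)-1)$, where $I$ runs over the cells of $\Gamma$. For a closed block this is the number of free breakpoints. Every cell of $\Gamma$ lies in a cell of each of its parts. If $\Gamma$ has $\nu$ cells and is partitioned into $q$ parts, summing Lemma 3.2 or Lemma 3.3 over the cells therefore yields
$$N(\Gamma)\le\rho\sum_{i=1}^qN(\Gamma_i)+\rho\,q\,\nu.\tag{3.5}$$

**Lemma 3.5.** *Let $d\ge0$ be an integer and $x_d=\rho^{d(d+1)/2}$. Every block $\Gamma$ of size $n\le x_d$ satisfies $N(\Gamma)\le41\,d\,\rho^d\,n$.*

*Proof.* We use induction on $d$. For $d=0$ the block has one leaf, and $N(\Gamma)=0$. For $d\ge1$ we may assume $n>x_{d-1}$. Lemma 3.4 gives at most $9x_d/x_{d-1}=9\rho^d$ parts of size at most $x_{d-1}$. The block has at most $2n+1\le3n$ cells. By (3.5),
$$N(\Gamma)\le41(d-1)\rho^dn+\tfrac32\cdot9\rho^d\cdot3n\le41\,d\,\rho^dn.\qquad\square$$

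**Theorem 3.6.** *For a series-parallel instance with $m$ arcs and $|S|\le k$, where $k\ge2$, the function $b$ has $O(mL(k)\sqrt{\log k})$ breakpoints. There is also a set of $O(mL(k)\sqrt{\log k})$ paths that contains a minimizer of (2.1) whenever $b(z)$ is finite.*

*Proof.* Choose $z_0>0$ larger than all breakpoints of $b$. In every $p_e$, replace $+\infty$ by a constant larger than $\sum_e(\bar w_e+w_ez_0)$. The decomposition of the network now gives a formula of size $m$, with knot set $S$, that agrees with $b$ wherever $z\le z_0$ and $b(z)$ is finite. Every breakpoint of $b$ outside $S$ is a free breakpoint of this formula. Since $|S|\le2m$, Lemma 2.1 shows that it suffices to bound $N(F)$ for a generic formula $F$ of size $m$ with at most $k$ knots.

Take $d=\lceil\sqrt{2\log_\rho k}\,\rceil$. Then $x_d\ge k$ and $d\rho^d=O(L(k)\sqrt{\log k})$. If $m\le k$, Lemma 3.5 applies directly. Otherwise, partition $F$ into at most $9m/k$ parts of size at most $k$. As $F$ has at most $2k$ cells, (3.5) gives
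$$N(F)\le41\,d\,\rho^{d+1}m+27m.$$

For the second statement, divide the line at $S$ and at the breakpoints of $b$. On each resulting open interval where $b$ is finite, $b$ is affine and each path cost is affine or infinite. A path attaining $b$ at one point of the interval thus attains it throughout. Take one path for each such interval and one for each dividing point. □

The same splitting computes the curve. We apply it to the decomposition tree of the network, which can be found in linear time [13], using the original functions $p_e$ as leaves.

**Algorithm 1** Computing the cost function.

> **Input:** A block $\Gamma$, initially the whole tree.
> **Output:** The function or pair of functions computed by $\Gamma$, as sorted lists of pieces.
>
> 1. If $\Gamma$ has one leaf, return the answer directly.
> 2. Split $\Gamma$ into at most five parts of at most half its size, as in Lemma 3.4.
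> 3. Process each part recursively.
> 4. Combine the results using the spare gates, substitution into holes, and (3.1).

**Theorem 3.7.** *Under the assumptions of Theorem 3.6, with $m\ge2$, Algorithm 1 computes $b$ in $O(mL(k)\sqrt{\log k}\,\log m)$ arithmetic operations and comparisons.*

*Proof.* Each function returned for a block of size $n$ is $0$, $+\infty$, or the cost function of a series-parallel instance on some of the block's arcs. By Theorem 3.6 it has $O(nL(k)\sqrt{\log k})$ pieces. Step 2 takes $O(n)$ time. Step 4 consists of $O(1)$ sums and minima, each computed by a linear scan of two sorted lists. The blocks at one level of the recursion have total size at most $m$, and there are $O(\log m)$ levels. □

## 4. Lower bound

This section shows that the factor $3/2$ can be gained again and again. We first construct formulas, and then turn them into purely linear instances.

A *hinge formula* is a formula whose leaves have the form
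$$a+a'z+w\max\{0,z-c\},\qquad w\ge0.$$
Such a leaf has the single knot $c$ if $w>0$, and no knot otherwise. We use two elementary facts.

- Shifting the argument, multiplying by a positive constant, or adding an affine function turns a hinge formula into one of the same size. To add an affine function, pass it to both children of a $\min$ gate and to one child of a $+$ gate.
- A continuous piecewise affine function with at most $n\ge1$ breakpoints has a hinge formula of size at most $2n$. Indeed, up to an affine function it is a sum of terms $w\max\{0,z-c\}$ and $\min\{0,-w(z-c)\}$ with $w>0$.

The induction works with pairs $(g,h)$ of hinge formulas. A *peak* of the pair is a point where the slope of $g$ drops. A *crossing* is a point where $g=h$ and near which $g$ and $h$ are affine with different slopes. Peaks and crossings are called *sites*. The next lemma uses $2\ell$ copies of the old formulas to replace each site by $3\ell$ sites.

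**Lemma 4.1.** *Let $g,h$ be hinge formulas of size at most $n$ with at least $M\ge1$ sites, and let $\ell\ge1$ be an integer. There are hinge formulas $g^*,h^*$ of size at most $2\ell n+8M$ with at least $\ell M$ peaks and at least $2\ell M$ crossings.*

*Proof.* Select $M$ sites. Choose $\tau>0$ so that the intervals $[v-2\tau,v+2\tau]$ around the selected sites $v$ are disjoint, contain no breakpoint of $g$ other than $v$, and, when $v$ is a crossing, contain no breakpoint of $h$. Put $J_v=[v-\tau,v+\tau]$. Let $\kappa$ exceed all slopes of $g$. Give each selected site two numbers $\sigma_v\ne0$ and $\beta_v>0$:

- At a crossing, $\sigma_v=g'(v)-h'(v)$ and $\beta_v=\kappa-g'(v)$.
- At a peak, $\beta_v$ is the drop in the slope of $g$, and $\sigma_v=-\beta_v$.

Choose $\varepsilon>0$ so small that
$$2\varepsilon\ell<\tau\qquad\text{and}\qquad2\varepsilon\beta_v(\ell+1)<|\sigma_v|\tau\quad\text{for all }v.\tag{4.1}$$

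For $\theta\in\{0,1\}$ and $1\le i\le\ell$, set
$$\delta_i=\varepsilon(2i-1+\theta),\qquad A_i(z)=g(z-\delta_i)+\kappa\delta_i.$$
Then $0<\delta_1<\dots<\delta_\ell<\tau$, and $\delta_1+\dots+\delta_j=\varepsilon(j^2+\theta j)$.

Let $X$ be a continuous piecewise affine function with at most $2M$ breakpoints that equals $0$ on $J_v$ for crossings and $-H$ on $J_v$ for peaks. The constant $H$ is chosen below. Define
$$F_\theta=\min\Bigl\{\ell h,\ A_1+\min\bigl\{(\ell-1)h,\ A_2+\dots+\min\{h,\ A_\ell+X\}\dots\bigr\}\Bigr\}.$$
This hinge formula has size at most $2\ell n+4M$. With $Q_j=A_1+\dots+A_j$ and $Q_0=0$, it computes
$$F_\theta=\min\Bigl\{\min_{0\le j<\ell}\bigl(Q_j+(\ell-j)h\bigr),\ Q_\ell+X\Bigr\}.$$
Take $H$ so large that, for both values of $\theta$, the last term is the minimum on $J_v$ for every selected peak $v$.

We claim that on each $J_v$ the function $F_\theta$ differs by an affine function from
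$$\min_{0\le j\le\ell}\bigl\{j\sigma_v(z-v)+\varepsilon\beta_v(j^2+\theta j)\bigr\}.\tag{4.2}$$

Suppose that $v$ is a crossing. On $J_v$ we have $X=0$, $A_i=g+\beta_v\delta_i$ and $g-h=\sigma_v(z-v)$. Therefore
$$Q_j+(\ell-j)h=\ell h+j\sigma_v(z-v)+\varepsilon\beta_v(j^2+\theta j)\qquad(0\le j\le\ell).$$
Since $\ell h$ is affine on $J_v$, the claim follows.

Suppose that $v$ is a peak. On $J_v$, the function $F_\theta=Q_\ell-H$ is an affine function plus
$$\sum_{i=1}^{\ell}\min\{0,\ \sigma_v(z-v)+\beta_v\delta_i\}.$$
The numbers $\sigma_v(z-v)+\beta_v\delta_i$ increase with $i$. The sum of the negative ones is thus the least prefix sum, which is (4.2). This proves the claim.

Put $y=j+\theta/2$. The $j$th term of (4.2) differs from $y\sigma_v(z-v)+\varepsilon\beta_vy^2$ by an affine function that does not depend on $j$. Since the intervals $J_v$ are disjoint, there is a continuous piecewise affine function $Y_\theta$, with at most $2M$ breakpoints, such that on every $J_v$
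$$F_\theta+Y_\theta=\min_{y\in\theta/2+\{0,\dots,\ell\}}\bigl\{y\sigma_v(z-v)+\varepsilon\beta_vy^2\bigr\}.$$
Let $g^*=F_0+Y_0$ and $h^*=F_1+Y_1$. Both have size at most $2\ell n+8M$.

It remains to count sites. In the coordinate $\xi=-\sigma_v(z-v)/(2\varepsilon\beta_v)$, the line indexed by $y$ has the value
$$\varepsilon\beta_v\bigl((y-\xi)^2-\xi^2\bigr).$$
Thus $g^*$ follows the line of the allowed integer nearest to $\xi$, and $h^*$ follows that of the nearest allowed half-integer. Distinct indices give distinct slopes. By (4.1), the range $0\le\xi\le\ell+1$ lies in the interior of $J_v$. Hence $J_v$ contains $\ell$ peaks of $(g^*,h^*)$, at $\xi=\frac12,\frac32,\dots,\ell-\frac12$, and $2\ell$ crossings, at $\xi=\frac14,\frac34,\dots,\ell-\frac14$. □

The overhead $8M$ is affordable if $\ell$ grows geometrically from one application to the next.

**Lemma 4.2.** *For every sufficiently large $k$, there are an integer $n$ with $1\le n\le k/100$ and a hinge formula of size at most $n$ with $\Omega(nL(k)/\sqrt{\log k})$ free breakpoints.*

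*Proof.* Start from $g_0(z)=z$ and $h_0(z)=0$, which have one crossing. At step $d$, apply Lemma 4.1 with $\ell_d=\lceil\rho^d\rceil$. Define
$$n_0=M_0=1,\qquad M_d=3\ell_dM_{d-1},\qquad n_d=2\ell_dn_{d-1}+8M_{d-1}.$$
For $d\ge1$, the formulas $g_d,h_d$ have size at most $n_d$ and at least $M_d$ sites, including at least $M_d/3$ peaks. The recurrences give
$$\rho^d\frac{n_d}{M_d}=\rho^{d-1}\frac{n_{d-1}}{M_{d-1}}+\frac{8\rho^d}{3\ell_d},$$
so $n_d\le(1+3d)\rho^{-d}M_d$. In particular, $n_d\le M_d/12$ for large $d$. As $g_d$ has at most $n_d$ knots, its number of free breakpoints is then at least
$$\frac{M_d}3-n_d\ge\frac{M_d}4\ge\frac{\rho^d}{16d}\,n_d.$$

Moreover, $3\ell_i\le6\rho^i\le\rho^{i+5}$, and hence
$$n_d\le M_d\le\rho^{d(d+1)/2+5d}\le\rho^{-18}\rho^{(d+6)^2/2}.$$
Choose $d=\lfloor\sqrt{2\log_\rho k}\rfloor-6$ and $n=n_d$. Then $n\le\rho^{-18}k\le k/100$, $\rho^d\ge\rho^{-7}L(k)$ and $d=O(\sqrt{\log k})$. □

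Our formulas may contain negative slopes and values. The next lemma removes them without affecting the breakpoints.

**Lemma 4.3.** *Let $F$ be a hinge formula of size $n$ whose knots all exceed $1$. There is a purely linear series-parallel instance with at most $3n$ arcs such that $b-F$ is affine on $[1,\infty)$. Every capacity is $0$, $1$, or a knot of $F$.*

*Proof.* Assign a large number to the root of $F$. Let each $\min$ gate pass its number to both children, and each $+$ gate pass half of its number to each child.

Suppose that the leaf $a+a'z+w\max\{0,z-c\}$ receives the number $\mu$. Replace it by the following arcs in series:

- one of capacity $0$ and unit cost $\mu+a+a'$;
- one of capacity $1$ and unit cost $\mu-a$;
- if $w>0$, one of capacity $c$ and unit cost $w$.

All unit costs are positive if the number at the root is large enough. For $z\ge1$, the total price of these arcs is the value of the leaf plus $\mu(2z-1)$.

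Replace $+$ gates by series compositions and $\min$ gates by parallel compositions. By induction, a node with number $\mu$ and subformula $f$ yields a network with cost function $f(z)+\mu(2z-1)$ on $[1,\infty)$. □

**Theorem 4.4.** *For every sufficiently large $k$ and every $m\ge k/2$, there is a purely linear series-parallel instance with at most $m$ arcs and at most $k$ distinct capacities whose cost function has $\Omega(mL(k)/\sqrt{\log k})$ breakpoints. For this instance there are also $\Omega(mL(k)/\sqrt{\log k})$ budgets, no two of which have an optimal path in common.*

*Proof.* Take $n$ and the formula from Lemma 4.2, and form the sum of $r=\lfloor m/(6n)\rfloor$ copies of it. Since $n\le m/50$, we have $rn\ge m/12$. By Lemma 2.1, we can perturb the sum to a generic hinge formula without decreasing the number of free breakpoints of any copy.

The copies have the same knots and disjoint leaves. By part 3 of that lemma, no two of them share a free breakpoint. They are concave on every cell, so all their free breakpoints survive in the sum. The sum therefore has $\Omega(mL(k)/\sqrt{\log k})$ free breakpoints and at most $n$ knots.

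Shift the argument so that all knots and breakpoints exceed $1$. Then add the term $\min\{0,c-z\}$ for each knot $c$. This adds at most $2n$ affine leaves and changes neither the knots nor the free breakpoints. Lemma 4.3 gives an instance with at most $3(rn+2n)\le m$ arcs and at most $n+2\le k$ distinct capacities. This proves the first statement.

The knots and free breakpoints divide $(1,\infty)$ into open intervals. Choose one point $z$ in each, and consider the budgets $b(z)$. The function $b$ is strictly increasing on $(1,\infty)$. Hence these budgets are distinct, and the optimal paths for the budget $b(z)$ are exactly the minimizers of (2.1) at $z$.

Suppose that one path is a minimizer at two chosen points. Each added term $\min\{0,c-z\}$ has become a pair of parallel branches, one of which every $st$-path must use. One branch is strictly cheaper for $1<z<c$, and the other for $z>c$. Thus no knot separates the two points.

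On their common cell, intersected with $(1,\infty)$, the cost of the path is affine, is at least $b$, and equals $b$ at both points. So $b$ has the same slope at both. This is impossible, since $b$ is concave there and has a breakpoint between them. □

### 4.1. Comparison with the earlier bounds

Theorems 3.6 and 4.4 together prove (1.1). Table 1 places the result beside the bounds of Section 1.1.

**Table 1.** Worst-case number of pieces for $m$ input functions.

| Input functions | Operations | Number of pieces |
|---|---|---|
| Affine | sum and minimum | $\Theta(m)$, see [6] |
| Segments | minimum | $\Theta(m\alpha(m))$ [10, 14] |
| Expansion prices | sum and minimum | $O(m^2)$ by the argument of [7] |
| Expansion prices | sum and minimum | $\Omega(mL(m)/\sqrt{\log m})$ and $O(mL(m)\sqrt{\log m})$, this paper |

The second phase of the algorithm in [12] searches one interval between consecutive elements of $S$. On a series-parallel network with $|S|=\Omega(m)$, Theorem 3.6 shows that these intervals contain only $m^{o(1)}$ breakpoints on average.

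The lower bound also carries over to time-dependent shortest paths [1, 7]. In that model each arc has a nondecreasing arrival function, these functions are composed along a path, and the earliest arrival function is the minimum over all paths.

**Corollary 4.5.** *For every sufficiently large $m$, there is a series-parallel network with at most $m$ arcs, each having a continuous increasing arrival function with two affine pieces, whose earliest arrival function has $\Omega(mL(m)/\sqrt{\log m})$ breakpoints.*

*Proof.* Take the instance of Theorem 4.4 with $k=m$, and give arc $e$ the arrival function $z+\varepsilon p_e(z)$. The functions $p_e$ are Lipschitz. For each fixed departure time $z$, the earliest arrival time is therefore
$$f_\varepsilon(z)=z+\varepsilon b(z)+O(\varepsilon^2).$$
Hence $(f_\varepsilon(z)-z)/\varepsilon$ tends to $b(z)$. The three-point argument in the proof of Lemma 2.1 shows that, for small $\varepsilon>0$, the function $f_\varepsilon$ has at least as many breakpoints as $b$. □

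## 5. Conclusions

On two-terminal series-parallel networks with fixed or linear costs, the trade-off curve of MCPEP has $mL(k)$ breakpoints in the worst case, up to a factor $O(\sqrt{\log k})$ in either direction. The same holds for the number of routes needed to cover all budgets, and the curve can be computed in almost linear time.

The two sides of (1.1) still differ by a factor of order $\log k$, and we have not determined the correct power of the logarithm. The gap comes from the additive terms in the two recurrences, which count as a gain in Lemma 3.5 and as an expense in Lemma 4.2. We have also proved only the lower bound for time-dependent networks. Whether the constant $3/2$ remains correct when sums are replaced by compositions is a question for further work.
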